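\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[lemma]{Proposition}

\newcommand{\I}{\mathrm{i}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HL}{H_\mathrm{L}}
\newcommand{\HD}{H_\mathrm{D}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\mean}[1]{\langle #1\rangle}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\title{Charge relaxation resistance of finite interacting cavities --\\
Quantisation for one channel at all but countably many gate voltages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the zero temperature AC response of a cavity with finitely many levels and arbitrary charge conserving interactions, attached by a point contact to a non-interacting lead in the wide band limit.
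For one spin-polarised channel, we prove that at each gate voltage either the charge of the cavity jumps or its capacitance is finite, and that the charge relaxation resistance is $R_q=h/(2e^2)$ at all but countably many gate voltages.
The frequency tends to zero non-tangentially in the upper half plane.
For $N$ channels with separately conserved charges, we prove, for almost all values of the $N$ potentials, the Friedel sum rule and the formula $R_q=[h/(2e^2)]\Tr\mathcal{Q}^2/(\Tr\mathcal{Q})^2$, where $\mathcal{Q}$ is the Wigner-Smith matrix of the interacting cavity.
There is no small parameter and no Fermi liquid hypothesis.
\end{abstract}

\section{Introduction}

A phase coherent cavity, connected to a reservoir and driven by a gate, is the quantum version of an RC circuit. Its low frequency impedance
\begin{equation}\label{eq:Z}
  Z(\omega)=\frac{1}{-\I\omega C_\mu}+R_q+o(1)
\end{equation}
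defines the mesoscopic capacitance $C_\mu$ and the charge relaxation resistance $R_q$. Treating the Coulomb interaction in mean field, B\"uttiker, Thomas and Pr\^etre \cite{BTP} expressed the resistance through the Wigner-Smith matrix $\mathcal{Q}$ of the cavity:
\begin{equation}\label{eq:BTP}
  R_q=\frac{h}{2e^2}\,\frac{\Tr\mathcal{Q}^2}{(\Tr\mathcal{Q})^2}\:.
\end{equation}
For one channel this gives $h/(2e^2)$ whatever the cavity and the contact, a value which has been observed \cite{Gab}. For several channels, \eqref{eq:BTP} is the starting point of the random matrix theory of $R_q$ \cite{Ped,GT}. Grabsch and Texier \cite{GT}, who used it to study the joint large deviations of the capacitance and the resistance, begin by recalling a question which comes before any statistics: does the universal value survive interactions?

There is good evidence that it does, from the Hartree-Fock approximation \cite{Nig}, from expansions at weak and at nearly perfect transmission, and from simulations \cite{MLH,Ham}. The value $h/(2e^2)$ is equivalent to the Korringa-Shiba relation \cite{Shi}. Like the Friedel sum rule \cite{Lan}, this relation holds if the cavity is a local Fermi liquid \cite{FM,Rev}. That is an assumption, and the conclusion can fail: a cavity with a continuous spectrum has $R_q=h/e^2$ \cite{MLH}.

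The closest rigorous results concern the two-level spin-boson model \cite{Spo} and the ferromagnetic Ising chain which represents it. They include the discontinuity of the transition \cite{ACCN} and the Shiba relation, due to Newman and Spohn (\cite{NS}; see \cite{Aou} for an account and an extension). These proofs use correlation inequalities, which are not available for a many-level cavity with general interactions. Our purpose is to prove the quantisation for such a cavity, at any strength of the interactions and of the contact.

We set $\hbar=e=v_F=1$, so that $h/(2e^2)=\pi$. Each channel $\alpha=1,\dots,N$ is unfolded into a chiral field $\psi_\alpha(x)$, incoming for $x<0$ and outgoing for $x>0$. The energy of the particles and holes above the Fermi sea, with linear dispersion, is $\HL\geq0$. The cavity has finitely many fermionic levels, each carrying a channel index. We write $Q_\alpha$ for the number of electrons of index $\alpha$ in the cavity, and $d_\alpha$ for a linear combination of their annihilation operators, with $\{d_\alpha,d_\alpha^\dagger\}=\gamma_\alpha>0$. For potentials $V\in\R^N$,
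\begin{equation}\label{eq:model}
  H(V)=\HL+\HD-V\cdot Q+\sum_\alpha\big(\psi_\alpha^\dagger(0)\,d_\alpha+d_\alpha^\dagger\,\psi_\alpha(0)\big)\:.
\end{equation}
Lemma~\ref{lem:UV} gives this expression its precise meaning. The Hamiltonian $\HD$ of the closed cavity, which includes the charging energy, is \emph{any} Hermitian operator on its Fock space commuting with every $Q_\alpha$. For $N=1$ this is only charge conservation. For $N\geq2$ it is a restriction, satisfied for instance by one orbital mode with a conserved spin component.

\section{Main results}

The energy $E(V)=\inf\operatorname{spec}H(V)$ is concave and Lipschitz. Where it is differentiable, the charge of the cavity is $q=-\nabla E(V)$. For $N=1$, the other points are the jumps of the monotone function $q(V)$, so there are at most countably many.

Because of the orthogonality catastrophe, $E(V)$ need not be an eigenvalue. By a \emph{zero temperature state} we mean a sequence of unit vectors $\Psi_i$, with fixed values of the $N$ total charges, such that $\mean{\Psi_i,e^{-(H(V)-E(V))}\Psi_i}\to1$. Passing to a subsequence, we also require that for each $v\in\R^N$ the spectral measure of $H(V)-E(V)$ in the vector $v\cdot(Q-q)\Psi_i$ has a vague limit $\mu_v$. The Kubo formula for the response of $v\cdot Q$ to a modulation of $V$ along $v$ is
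\begin{equation}\label{eq:Kubo}
  \chi_v(\omega)=\int_0^\infty\frac{2\nu\,\D\mu_v(\nu)}{\nu^2-\omega^2}\:,\qquad\operatorname{Im}\omega>0\:.
\end{equation}
The gate corresponds to $v=(1,\dots,1)$, and then $1/Z(\omega)=-\I\omega\chi_v(\omega)$. Limits $\omega\to0$ are taken in an arbitrary sector $\vartheta<\arg\omega<\pi-\vartheta$ with $\vartheta>0$.

\begin{theorem}[One channel]\label{th:one}
Let $N=1$.
\begin{enumerate}
\item[(a)] At every $V$ where the charge does not jump, $E(V+v)=E(V)-qv+O(v^2)$. Every zero temperature state then obeys \eqref{eq:Z} with $0<C_\mu<\infty$ and $h/(2e^2)\leq R_q<\infty$, and at least one has $R_q=h/(2e^2)$.
\item[(b)] For all $V$ outside a countable set, all zero temperature states have the same $C_\mu$, equal to $-E''(V)$ if this derivative exists, and
\[
  R_q=\frac{h}{2e^2}\:.
\]
\end{enumerate}
\end{theorem}

Exceptional voltages cannot be excluded in this generality, since a level decoupled from the lead already produces a jump.

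\begin{theorem}[Conserved channels]\label{th:many}
Let $N\geq1$. For Lebesgue almost every $V\in\R^N$, the matrix $C=-\operatorname{Hess}E(V)$ is positive definite and, in every zero temperature state,
\begin{equation}\label{eq:KS}
  \chi_v(\omega)=v\cdot Cv+\I\pi\omega\,|Cv|^2+o(\omega)\qquad\text{for all }v\in\R^N.
\end{equation}
\end{theorem}

To connect this with scattering, add to channel $\alpha$ of the lead the potential $2q_\alpha/(1+x^2)$. On a chiral line a potential only changes the phase of the wave functions. This one compensates the charge taken up by the cavity.

\begin{theorem}[Friedel sum rule]\label{th:Friedel}
Let $V$ be as in Theorem~\ref{th:one}(a) or Theorem~\ref{th:many}. With the compensating potential, the Hamiltonian has normalisable ground states of total charges zero, forming a finite dimensional space. In each of them the elastic scattering amplitude
\begin{equation}\label{eq:S}
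  \mathcal{S}_\alpha(\omega)=1-\int_0^\infty\D t\,e^{\I\omega t}\mean{\{d_\alpha(t),d_\alpha^\dagger\}}
\end{equation}
tends to $e^{2\I\pi q_\alpha}$ as $\omega\to0$.
\end{theorem}

Scattering at the Fermi level is thus purely elastic, with $\mathcal{S}=\operatorname{diag}(e^{2\I\pi q_\alpha})$. Raising all the $V_\alpha$ together amounts to raising the Fermi energy. The Wigner-Smith matrix of the interacting cavity is therefore $\mathcal{Q}=-\I\mathcal{S}^\dagger\sum_\beta\partial\mathcal{S}/\partial V_\beta=2\pi\operatorname{diag}(\sum_\beta C_{\alpha\beta})$. Equation~\eqref{eq:KS} then says that $C_\mu=(e^2/h)\Tr\mathcal{Q}$ and that \eqref{eq:BTP} is exact.

The proof has three main steps. Gauge invariance shows that the soft density waves of the lead couple to the cavity only through its charge, and linearly. We then add these waves one octave at a time. If the charge does not jump, a fixed finite number of levels stays at low energy, and for $N=1$ this forces a finite capacitance. Finally we show that a slow charge fluctuation creates, to leading order, a single density wave, with the capacitance as its amplitude.

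Several tools are borrowed. The ultraviolet limit uses the factorisation of \cite{LS}. Lemma~\ref{lem:soft} is a rigorous many-level form of the equivalence between a resonant level and an ohmic two-level system \cite{GHM}. Pull-through formulae and their use for compactness come from \cite{Fro,Ger}, and the dyadic removal of an infrared cutoff from \cite{Piz}. The use of a finite susceptibility as an infrared bound appears in \cite{Spo,HHS}.

Constants $c$ may change from line to line and depend on the model and on $V$, but not on cutoffs, scales or times.

\section{Bosonisation method}

\paragraph{The point contact.}
Write $\psi^\dagger(g)=\int g\,\psi^\dagger\,\D x$. With $w_\ell(x)=\ell/[\pi(x^2+\ell^2)]$ and $\gamma=\sum_\alpha\gamma_\alpha$, put
\[
  T_\ell=\sum_\alpha\big(\psi_\alpha^\dagger(w_\ell)\,d_\alpha+\text{h.c.}\big)\:,\qquad
  e_\ell=\frac{\gamma}{2\pi}\int_0^\infty\frac{e^{-2s}\,\D s}{\ell+s}\:.
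\]
A symmetric operator $X$ is called \emph{admissible} if $\tn{X}=\|X(\HL+1)^{-1/2}\|<\infty$.

\begin{lemma}\label{lem:UV}
For admissible $X$, the operator $\HL+T_\ell+e_\ell+X$ converges as $\ell\to0$, in the norm resolvent sense, to a semibounded operator $H[X]$. The resolvent of $H[X]$ is norm continuous in $X$. The form domain is independent of $X$, one has $H[X]=H[0]+X$ as forms, and
\begin{equation}\label{eq:UV}
  (\HL+1)^{1/2}\leq c\,(H[X]+c)\:.
\end{equation}
\end{lemma}

\begin{proof}
Write $\psi_\alpha(w_s)=p_{\alpha,s}+\bar p_{\alpha,s}^\dagger$, where $p$ and $\bar p$ annihilate a particle and a hole with wave function $e^{-sk}/\sqrt{2\pi}$, $k>0$. Then $T_\ell=A_\ell+A_\ell^*$ with $A_s=\sum_\alpha(d_\alpha^\dagger p_{\alpha,s}+\bar p_{\alpha,s}d_\alpha)$. We have $\|A_s\|\leq cs^{-1/2}$ and $A_\ell e^{-s\HL}=e^{-s\HL}A_{\ell+s}$. Normal ordering gives $A_sA_s^*=\gamma/(4\pi s)+R_s$, where each term of $R_s$ is the product of a lead creator, a cavity operator and a lead annihilator.

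Let $L=\HL+\lambda$ with $\lambda\geq1$. The part of $p_s$ or $\bar p_s$ with $k\in[2^j,2^{j+1})$ has norm at most $2^{j/2}e^{-2^js}$ and vanishes where $\HL<2^j$. Summing over $j\in\mathbb{Z}$ gives $\|p_sL^{-1/4}\|+\|\bar p_sL^{-1/4}\|\leq cs^{-1/4}$, hence $\|L^{-1/4}R_sL^{-1/4}\|\leq cs^{-1/2}$. Now
\begin{gather*}
  L+T_\ell+e_\ell+X=(1+G_\ell)^*L(1+G_\ell)+X_\ell\:,\qquad
  G_\ell=L^{-1}A_\ell^*=2\int_0^\infty e^{-sL}A_{\ell+s}^*e^{-sL}\,\D s\:,\\
  X_\ell=X+\frac{\gamma}{2\pi}\int_0^\infty\frac{e^{-2s}-e^{-2sL}}{\ell+s}\,\D s-2\int_0^\infty e^{-sL}R_{\ell+s}e^{-sL}\,\D s\:.
\end{gather*}
Between two factors $L^{-1/4}$, the last two integrands have norm at most $cs^{-1/2}e^{-2s}$, and $X$ has norm at most $\tn X$ by interpolation. Likewise $\|L^{1/4}G_\ell\|\leq c\int s^{-3/4}e^{-s\lambda}\D s=c\lambda^{-1/4}$. By dominated convergence, $L^{1/4}G_\ell$ and $L^{-1/4}X_\ell L^{-1/4}$ converge in norm.

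For large $\lambda$, $M_\ell=(1+G_\ell)^{-1}L^{-1/2}$ satisfies $\|L^{1/4}M_\ell\|\leq2\lambda^{-1/4}$, so $\|M_\ell^*X_\ell M_\ell\|\leq1/2$. The resolvent at $-\lambda$ is $M_\ell(1+M_\ell^*X_\ell M_\ell)^{-1}M_\ell^*$, which converges in norm to an injective positive operator. The form of $H[X]+\lambda$ has domain $\operatorname{Ran}M_0$ and value $\|\varphi\|^2+\mean{M_0\varphi,X_0M_0\varphi}$ on $M_0\varphi$. All the claims follow.
\end{proof}

We define $H(V)=H[\HD-V\cdot Q]$.

\paragraph{Gauge invariance.}
We use the boson-fermion correspondence \cite{CR,PS}, carried from the circle to the line by the Cayley transform. For one channel, let $\rho(f)=\int f\,{:}\psi^\dagger\psi{:}\,\D x$ and $\rho_k=\rho(e^{-\I kx})$. The Fock space is $\ell^2(\mathbb{Z})\otimes\Gamma$. The first factor carries the charge $n$ of the lead, $\Gamma$ is the Fock space of bosons $a_k$, $k>0$, and
\begin{equation}\label{eq:bos}
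  \rho_k=\sqrt k\,a_k+n\,e^{-k}\:,\qquad\HL=\int_0^\infty\rho_k^\dagger\rho_k\,\D k\:.
\end{equation}
(At fixed $n$, both sides of the second identity generate the translations of the irreducible family $\rho(f)$ and have infimum zero.) For real Schwartz $f$, conjugation by $e^{\I\rho(f)}$ maps $\psi^\dagger(g)$ to $\psi^\dagger(e^{\I f}g)$. The shift $n\to n+1$, with the usual Klein factor, does the same with $f=2\arctan x$.

The contact feels only the value $f(0)$, because
\begin{equation}\label{eq:local}
  \|(e^{\I f}-e^{\I f(0)})w_\ell\|_2\leq\|f'\|_\infty\|xw_\ell\|_2\leq\|f'\|_\infty\sqrt\ell\:.
\end{equation}

Let $\mathcal{U}$ be the space of $\R^N$-valued functions $u=u_0e^{-k}+u_1(k)$ with $u_0\in\R^N$ and $u_1\in C_c^\infty(0,\infty)$. From now on sums over channels are often implicit. Define $H(V,u)$ by replacing $\HL$ in $H(V)$ by
\[
  \int_0^\infty(\rho_k+u)^\dagger(\rho_k+u)\,\D k=\HL+\rho(U)+\|u\|_2^2\:,\qquad U(x)=2\int_0^\infty u(k)\cos kx\,\D k\:.
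\]
The new term is admissible, with $\tn{\rho(U)}\leq c\,(\|u\|_2+\|\sqrt k\,u\|_2)$. The choice $u=qe^{-k}$ gives the potential of Theorem~\ref{th:Friedel}.

\begin{lemma}\label{lem:gauge}
Consider two choices of $u\in\mathcal{U}$ and of the total charges. Each of the two corresponding operators $H(V,u)$ is a norm resolvent limit of conjugates of the other by unitaries commuting with $Q$. In particular the bottom of the spectrum is always $E(V)$.
\end{lemma}

\begin{proof}
For $u_1\in C_c^\infty(0,\infty)$, the function $f=2\int u_1(k)\sin(kx)\,\D k/k$ is Schwartz, $f(0)=0$, and $e^{-\I\rho(f)}\rho_ke^{\I\rho(f)}=\rho_k+u_1(k)$. By \eqref{eq:local},
\begin{equation}\label{eq:gauge}
  e^{-\I\rho(f)}H(V,u)\,e^{\I\rho(f)}=H(V,u+u_1)\:.
\end{equation}
In the same way, the shift exchanges one unit of total charge for the addition of $e^{-k}$ to $u_\alpha$. Finally $C_c^\infty(0,\infty)$ is dense in $\mathcal{U}$ for the norm $\|u\|_2+\|\sqrt k\,u\|_2$, and Lemma~\ref{lem:UV} applies.
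\end{proof}

\paragraph{Soft modes.}
Fix a point $V$ where $E$ is differentiable, and put
\[
  Y=Q-q\:,\qquad H=H(V,qe^{-k})-E(V)\geq0\:.
\]
Until Section~\ref{sec:Friedel} we work in the sector $\mathcal{H}$ where $n_\alpha+Q_\alpha=0$ for all $\alpha$. It is the tensor product of the finite dimensional cavity space with $N$ copies of $\Gamma$. Define
\begin{equation}\label{eq:b}
  b_k=a_k+Y\,\frac{1-e^{-k}}{\sqrt k}\:,\qquad\text{so that}\qquad\rho_k+qe^{-k}=\sqrt k\,b_k-Y\:.
\end{equation}
For $\kappa<\infty$, the $b_k$ with $k<\kappa$ are obtained from the $a_k$ by a unitary displacement depending on $Q$. Hence $\mathcal{H}=\mathcal{K}_\kappa\otimes\Gamma(0,\kappa)$, where the second factor is their Fock space. The operators $Y$, $\HD$ and $a_k$, $k>\kappa$, act on $\mathcal{K}_\kappa$. We identify $\mathcal{K}_\kappa$ with the subspace $\mathcal{K}_\kappa\otimes|0\rangle$, and set $\mathcal{K}_0=\mathcal{H}$, $H_0=H$.

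\begin{lemma}\label{lem:soft}
There are self-adjoint operators $H_\kappa\geq0$ on $\mathcal{K}_\kappa$ such that, for $0\leq\kappa'<\kappa$,
\begin{equation}\label{eq:soft}
  H_{\kappa'}=H_\kappa+F-Y\cdot\phi\:,\qquad
  F=\int_{\kappa'}^\kappa k\,b_k^\dagger b_k\,\D k\:,\qquad
  \phi=\int_{\kappa'}^\kappa\sqrt k\,(b_k+b_k^\dagger)\,\D k\:.
\end{equation}
The form of $H_\kappa$ is the restriction of that of $H$ to $\mathcal{K}_\kappa$.
\end{lemma}

\begin{proof}
Take $\kappa'=0$. The term $Y\cdot\phi$ is admissible, so Lemma~\ref{lem:UV} defines $A=H+Y\cdot\phi$. By \eqref{eq:b}, its version with cutoff $\ell$ is the sum of $F$, of an operator on $\mathcal{K}_\kappa$ and of $T_\ell$.

Let $\mathcal{W}(g)$ be a Weyl operator of the $b_k$, with $g\in C_c^\infty(0,\kappa)$. By \eqref{eq:b} it equals $\exp\I[\rho(f)+f(0)\cdot Q]$ up to a phase, for a real Schwartz function $f$. Replacing $g$ by $e^{\I tk}g$ translates $f$. So \eqref{eq:local} gives $\|[T_\ell,\mathcal{W}(e^{\I tk}g)]\|=O(\sqrt\ell)$ uniformly in $t$. Duhamel's formula and the limit $\ell\to0$ yield
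\[
  e^{\I tA}\mathcal{W}(g)e^{-\I tA}=\mathcal{W}(e^{\I tk}g)\:.
\]
Thus $e^{-\I tF}e^{\I tA}$ commutes with all these Weyl operators and acts on $\mathcal{K}_\kappa$ alone. This means $A=H_\kappa+F$ with $H_\kappa$ semibounded. Since
\begin{equation}\label{eq:phi}
  \|\phi_\alpha(F+\kappa)^{-1/2}\|\leq2\sqrt\kappa\:,
\end{equation}
the form identity \eqref{eq:soft} is also an operator identity on $D(H_\kappa)\cap D(F)$. Restricting it to $\mathcal{K}_\kappa$ and to $\mathcal{K}_{\kappa'}$ gives the other claims.
\end{proof}

From $[b_k,H_{\kappa'}]=kb_k-\sqrt k\,Y$ and Duhamel's formula we get the pull-through formula
\begin{equation}\label{eq:pull}
  b_ke^{-\tau H_{\kappa'}}\varphi=e^{-\tau(H_{\kappa'}+k)}b_k\varphi+\sqrt k\int_0^\tau e^{-s(H_{\kappa'}+k)}\,Y\,e^{-(\tau-s)H_{\kappa'}}\varphi\,\D s\:.
\end{equation}
It holds for almost every $k\in(\kappa',\kappa)$, first for $\varphi\in D(H_{\kappa'})$ and then, by closure, for $\varphi\in D(F^{1/2})$. Suppose that $\varphi$ has spectral support in $[0,\lambda]$. Applying \eqref{eq:pull} to $e^{\tau H_{\kappa'}}\varphi$ and letting $\tau\to\infty$ gives
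\begin{equation}\label{eq:pull2}
  b_k\varphi=\sqrt k\int_0^\infty e^{-s(H_{\kappa'}+k)}\,Y\,e^{sH_{\kappa'}}\varphi\,\D s\:,\qquad k>\max(\lambda,\kappa')\:.
\end{equation}

\section{Low energy levels}

Let $r(v)=E(V)-q\cdot v-E(V+v)$. This function is convex, non-negative and $o(|v|)$, and the variational principle gives $v\cdot Y\leq H+r(v)$. Let $\delta(\lambda)$ be the smallest number such that
\begin{equation}\label{eq:delta}
  \pm Y_\alpha\leq\delta(\lambda)\,(1+H/\lambda)\qquad\text{for all }\alpha\:.
\end{equation}
It is bounded and non-decreasing. Taking $|v|$ equal to a large fixed multiple of $\lambda$ shows that $\delta(\lambda)\to0$ as $\lambda\to0$. By restriction, \eqref{eq:delta} also holds with $H_\kappa$ in place of $H$.

We call $V$ \emph{regular}, with constant $K$, if $\delta(\lambda)\leq K\sqrt\lambda$ for all $\lambda$. Taking $\lambda$ proportional to $|v|^2$ shows that regularity is equivalent to $r(v)=O(|v|^2)$. By Alexandrov's theorem \cite{RW}, a concave function is twice differentiable almost everywhere. So almost every $V$ is regular.

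For the moment we assume only differentiability. The coupling in \eqref{eq:soft} is then weak at low energy: for $\kappa\leq1$,
\begin{equation}\label{eq:small}
  \pm Y\cdot\phi\leq\epsilon\,(H_\kappa+F+\kappa)\:,\qquad\epsilon=\epsilon(\kappa)=c\,\big[\kappa^{1/4}+\delta(\sqrt\kappa)\big]\:.
\end{equation}
To see this, let $R=(H_\kappa+F+\kappa)^{-1/2}$ and let $p$ project on $H_\kappa+F\leq\sqrt\kappa$. By \eqref{eq:phi}, $\|(1-p)R\,Y\cdot\phi\,R\|\leq c\kappa^{1/4}$. Since $\phi$ commutes with $H_\kappa$, \eqref{eq:phi} and \eqref{eq:delta} give $\|pR\,Y\cdot\phi\,Rp\|\leq c\,\delta(\sqrt\kappa)$. For $\kappa'=0$ and small $\kappa$, \eqref{eq:small} implies
\begin{equation}\label{eq:compare}
  H_\kappa+F\leq2H+2\epsilon\kappa\:.
\end{equation}
From now on $\kappa$ is a small power of $1/2$, and $\eta=\sqrt\epsilon$.

\begin{lemma}\label{lem:cluster}
There is an integer $n_0\geq1$ such that, for all small $\kappa$, $H_\kappa$ has exactly $n_0$ eigenvalues in $[0,6\epsilon\kappa]$, and the rest of its spectrum lies in $[\kappa/2,\infty)$. The projections $P_\kappa$ of $\mathcal{H}$ on these $n_0$ levels satisfy $\|P_{\kappa/2}-P_\kappa\|\leq c\eta$.
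\end{lemma}

\begin{proof}
We first show that the spectral subspace $H_\kappa\leq\kappa/2$ is finite dimensional. Let $\varphi$ be a unit vector in it. By \eqref{eq:UV} and $\int ka_k^\dagger a_k\,\D k\leq2\HL+c$, the probability that $\varphi$ contains a boson with $k>\Lambda$ is at most $c/\sqrt\Lambda$. By \eqref{eq:pull2}, $k\mapsto b_k\varphi$ is bounded and Lipschitz on $(\kappa,\Lambda)$, uniformly in $\varphi$. So the mean number of bosons in this interval is bounded, and the mean number in modes orthogonal to the step functions of a fine grid is small. The cavity space is finite dimensional, so all such $\varphi$ lie arbitrarily close to one finite dimensional space. The unit ball of the subspace is therefore compact.

Let $t_i(\kappa)$ be the smaller of $1$ and the $i$-th min-max value of $H_\kappa/\kappa$. For $\kappa'=\kappa/2$, the operators $H_\kappa+F$ and $H_\kappa$ have the same spectrum below $\kappa/2$, with the same multiplicities. So \eqref{eq:small} gives
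\[
  \big|t_i(\kappa/2)-\min(2t_i(\kappa),1)\big|\leq3\epsilon\:.
\]
Start from a scale where $\epsilon<1/12$, and recall that $\epsilon$ decreases to zero with $\kappa$. If $t_i>6\epsilon$ at some step, the next value is at least $\min(3t_i/2,1-3\epsilon)$, and $t_i\to1$. This happens for all large $i$, by the first part. It does not happen for $i=1$, by \eqref{eq:compare} and $\inf\operatorname{spec}H=0$. We take for $n_0$ the number of indices for which it never happens.

On the range of $P_{\kappa/2}$, the mean of $H_\kappa+F$ is at most $c\epsilon\kappa$. On the orthogonal complement of the range of $P_\kappa$ in $\mathcal{K}_{\kappa/2}$, this operator is at least $\kappa/2$. The two projections have equal ranks, so their distance is at most $c\eta$.
\end{proof}

We write $\Pi=\Pi_\kappa$ for the projection on the same $n_0$ levels, tensored with the \emph{identity} on the softer modes, and $\bar\Pi=1-\Pi$. For a family of vectors $\varphi_{\alpha,k}$ we put $\|\varphi\|_\kappa^2=\sum_\alpha\int_0^\kappa\|\varphi_{\alpha,k}\|^2\D k$. Thus $\|b\varphi\|_\kappa^2$ is the mean number of soft bosons in $\varphi$.

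\begin{lemma}\label{lem:ground}
Let $V$ be regular with constant $K$, and let $P$ project on $\ker H$. Then $P$ has rank $n_0$, and $\|b_{\alpha,k}\Omega\|\leq K\|\Omega\|$ for $\Omega\in\ker H$. For $\varphi$ in the form domain,
\begin{equation}\label{eq:Poincare}
  \|(1-P)\varphi\|\leq\|b\varphi\|_\kappa+c\kappa^{1/8}\|\varphi\|+2\kappa^{-1/2}\|H^{1/2}\varphi\|\:.
\end{equation}
The families $(\mu_v)$ of the zero temperature states are exactly those given by
\begin{equation}\label{eq:mixture}
  \int e^{-\tau\nu}\D\mu_v(\nu)=\Tr\big\{\varrho\,(v\cdot Y)\,e^{-\tau H}\,(v\cdot Y)\big\}
\end{equation}
with $\varrho$ a density matrix on $\ker H$.
\end{lemma}

\begin{proof}
Now $\eta\leq c\kappa^{1/8}$. So $P_\kappa$ converges in norm, at this rate, to a projection $P_*$ of rank $n_0$, and $HP_*=0$ by lower semicontinuity. Let $\pi_\kappa$ project on the vacuum of the modes below $\kappa$, so that $P_\kappa=\Pi\pi_\kappa$. By \eqref{eq:compare},
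\begin{equation}\label{eq:out}
  \|\bar\Pi\varphi\|\leq2\kappa^{-1/2}\|H^{1/2}\varphi\|+2\eta\|\varphi\|\:.
\end{equation}
As $\pi_\kappa\to1$ strongly, this shows that $P_\kappa\Omega\to\Omega$ for $\Omega\in\ker H$. Hence $P_*=P$. The bound $\|(1-\pi_\kappa)\varphi\|\leq\|b\varphi\|_\kappa$ and \eqref{eq:out} give \eqref{eq:Poincare}. By \eqref{eq:pull2}, $b_{\alpha,k}\Omega=\sqrt k(H+k)^{-1}Y_\alpha\Omega$, whose norm is at most $\delta(k)\|\Omega\|/\sqrt k$.

By Lemma~\ref{lem:gauge}, zero temperature states may be defined with $H$ instead of $H(V)-E(V)$. After a change of vanishing norm, such a state is a sequence $\varphi_i$ with $\|H^{1/2}\varphi_i\|\to0$. Let $\kappa=\kappa(i)\to0$ so slowly that $\kappa^{-1/2}\|H^{1/2}\varphi_i\|\to0$. Let $\varrho_i$ be the reduced density matrix of $\varphi_i$ on $\mathcal{K}_\kappa$, regarded as a state of $\mathcal{H}$. By \eqref{eq:out}, $\Tr\varrho_iP\to1$. So a subsequence converges in trace norm to a density matrix $\varrho$ on $\ker H$.

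By \eqref{eq:small} and \eqref{eq:compare}, $\|e^{-\tau H}-e^{-\tau H_\kappa}e^{-\tau F}\|\to0$ and $F^{1/2}\varphi_i\to0$. The means of $Y_\alpha e^{-\tau H}Y_\beta$ in $\varphi_i$ and in $\varrho_i$ are therefore both $\Tr\{\varrho_iY_\alpha e^{-\tau H_\kappa}Y_\beta\}+o(1)$. This proves \eqref{eq:mixture}. Conversely, any $\varrho$ is obtained by taking for $\varphi_i$ normalised purifications of $P_\kappa\varrho P_\kappa$ by one-boson states of the modes below $\kappa$.
\end{proof}

\section{Finite capacitance}

\begin{proposition}\label{prop:finite}
If $N=1$, every point where $E$ is differentiable is regular.
\end{proposition}

The idea is that the charge of the $n_0$ low levels is nearly unchanged when the cutoff is lowered. It tends to zero, so it must already be small at every scale.

\begin{proof}
Put $M=\Pi Y\Pi$ and $B=\bar\Pi Y\Pi$, and define
\[
  x=\kappa^{-1}\|[H_\kappa,M]\|\:,\qquad y=\|M\|\:,\qquad z=\kappa^{1/2}\|H_\kappa^{-1/2}B\|\:.
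\]
All three are $O(\eta)$ by \eqref{eq:delta}. Primes denote the same objects at scale $\kappa/2$. We claim that
\begin{equation}\label{eq:flow}
  z'\leq\frac{1+c\eta}{\sqrt2}\,z+cx\:,\qquad
  x'\geq(2-c\eta)\,x-c\eta z\:,\qquad
  y'\geq y-c\,(x+z)\:.
\end{equation}

\emph{Proof of the claim.} We work in $\mathcal{K}_{\kappa/2}$ and measure energies in units of $\kappa$. Let $H'=H_\kappa+F-Y\phi$, $R=(H'+1)^{-1/2}$ and $|X|_*=\|RXR\|$. By \eqref{eq:small}, $H'+1$ and $H_\kappa+F+1$ are comparable. Hence $|Y|_*\leq c\eta$, $|B\phi|_*\leq cz$ and $|BM\phi|_*\leq c\eta z$.

For a bounded $X$ preserving $D(H')$,
\begin{equation}\label{eq:Sylv}
  \|R^{-1}\bar\Pi'X\Pi'\|\leq c\,|[H',X]|_*\:.
\end{equation}
Indeed $\bar\Pi'X\varphi=(H'-\lambda)^{-1}\bar\Pi'[H',X]\varphi$ for each of the $n_0$ low eigenvectors $\varphi$. Its eigenvalue $\lambda$ is at most $1/8$, whereas $H'\geq1/4$ on the range of $\bar\Pi'$.

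Apply this to $X=\bar\Pi$, for which $[H',\bar\Pi]=(B-B^*)\phi$. Put $\sigma=\|\bar\Pi\Pi'\|$. Then $\|\Pi'\bar\Pi\Pi'\|=\sigma^2$, so $\sigma\leq\|R^{-1}\bar\Pi\Pi'\|\leq cz+2\sigma^2$. Since $\sigma\leq c\eta$ by Lemma~\ref{lem:cluster}, we get
\begin{equation}\label{eq:leak}
  \|R^{-1}\bar\Pi\Pi'\|\leq cz\:.
\end{equation}
Next apply \eqref{eq:Sylv} to $X=M$. We have
\begin{equation}\label{eq:M}
  [H',M]=[H_\kappa,M]-(BM-MB^*)\phi\:,\qquad\text{hence}\qquad\|\bar\Pi'M\Pi'\|\leq c\,(x+\eta z)\:.
\end{equation}
The rest of the charge is $Y-M=B+Y\bar\Pi$. By \eqref{eq:leak}, $\|RY\bar\Pi\Pi'\|\leq c\eta z$ and $\|\Pi'B\|\leq cz^2$. Therefore
\begin{equation}\label{eq:M2}
  \|M'-\Pi'M\Pi'\|\leq c\eta z\:.
\end{equation}

On the range of $\bar\Pi'$ we have $H_\kappa\leq(1+c\eta)H'$ as forms, so $\|H'^{-1/2}\bar\Pi'B\|\leq(1+c\eta)z$. Adding the contributions of $M$ and $Y\bar\Pi$ to $z'=2^{-1/2}\|H'^{-1/2}\bar\Pi'Y\Pi'\|$ gives the first inequality of \eqref{eq:flow}.

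By \eqref{eq:M} and \eqref{eq:M2}, $x'=2\|[H',M']\|\geq2\|\Pi'[H_\kappa,M]\Pi'\|-c\eta z$. Replacing $\Pi'$ by $P_\kappa$ costs at most $c\eta x$, which gives the second inequality.

For the third, take a unit vector $\varphi$ in the range of $P_\kappa$ with $M\varphi=\pm y\varphi$. Then $\|\Pi'\varphi\|\geq1/2$ and $\Pi'M\Pi'\varphi=\pm y\Pi'\varphi-\Pi'M\bar\Pi'\varphi$. We conclude with \eqref{eq:M} and \eqref{eq:M2}.

\emph{Analysis of the flow.} Let $c$ be the constant of \eqref{eq:flow}, and suppose that $x>4c\eta z$ at some small scale. Then $x'\geq3x/2$, and $4c\eta'z'\leq4c\eta(z+cx)<3x/2$. The inequality thus persists and $x$ grows geometrically, although it tends to zero. So $x\leq4c\eta z$ at all small scales. Since $y\to0$, we obtain, with a new constant,
\begin{equation}\label{eq:decay}
  z'\leq2^{-1/2}(1+c\eta)\,z\:,\qquad y(\kappa)\leq c\sum_{j\geq0}z(2^{-j}\kappa)\:.
\end{equation}

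We now return to $\delta$. On the range of $\bar\Pi$ we have $1\leq2H_\kappa/\kappa$. The block decomposition of $Y$ and \eqref{eq:delta} therefore give
\[
  \pm Y\leq y+z+\big(z+3\delta(\kappa)\big)H_\kappa/\kappa\:.
\]
Once $\epsilon\leq1/64$, \eqref{eq:compare} gives $H_\kappa/\kappa\leq(1+64H/\kappa)/32$. Hence
\[
  \delta(\kappa/64)\leq\tfrac{3}{32}\,\delta(\kappa)+y+2z\:.
\]
Since $3/32<64^{-1/2}$, a bound $y+z=O(\kappa^p)$ with $0<p\leq1/2$ implies $\delta(\kappa)=O(\kappa^p)$. As $\eta\to0$, \eqref{eq:decay} provides this bound for $p=1/4$. Then $\eta$ is summable over dyadic scales, and \eqref{eq:decay} provides it for $p=1/2$.
\end{proof}

\section{Charge relaxation}

\begin{proposition}\label{prop:Shiba}
Let $V$ be regular. The integrals
\[
  \widehat C_{\alpha\beta}=\int_0^\infty P\big(Y_\alpha e^{-tH}Y_\beta+Y_\beta e^{-tH}Y_\alpha\big)P\,\D t
\]
converge. For a unit vector $\Omega\in\ker H$ and $v\in\R^N$, put $\xi_\alpha=\sum_\beta\widehat C_{\alpha\beta}v_\beta\Omega$ and $\|\xi\|^2=\sum_\alpha\|\xi_\alpha\|^2$. Then
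\begin{equation}\label{eq:Shiba}
  \lim_{\tau\to\infty}\tau^2\,\mean{\Omega,(v\cdot Y)\,e^{-\tau H}(v\cdot Y)\,\Omega}=\|\xi\|^2\:.
\end{equation}
\end{proposition}

\begin{proof}
Take $|v|=1$. Put $X=v\cdot Y$ and $\Psi_\tau=e^{-\tau H}X\Omega$, and let $m(\tau)$ be the maximum of $\|\Psi_\tau\|$ over unit $v$. By \eqref{eq:delta},
\begin{equation}\label{eq:semi}
  \|e^{-sH}Y_\alpha e^{-sH}\|\leq\delta(1/s)\leq Ks^{-1/2}\:.
\end{equation}
So $m(\tau)\leq c(1+\tau)^{-1/2}$, and in particular $P\Psi_\tau=0$. Since $b_k$ commutes with $X$, \eqref{eq:pull} and \eqref{eq:pull2} give
\[
  b_{\alpha,k}\Psi_\tau=\sqrt k\int_0^\infty e^{-ks}\,\Phi_\alpha(s)\,\D s\:,\qquad
  \Phi_\alpha(s)=\begin{cases}
    e^{-sH}Y_\alpha e^{-(\tau-s)H}X\Omega&s<\tau\:,\\
    e^{-\tau H}Xe^{-(s-\tau)H}Y_\alpha\Omega&s>\tau\:.
  \end{cases}
\]
The norm of $\sqrt k\,e^{-ks}$ in $L^2(0,\kappa)$ is at most $\min(\kappa,1/s)$. With $t=|s-\tau|$, \eqref{eq:semi} bounds $\|\Phi_\alpha(s)\|$ by a constant times
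\[
  s^{-1/2}m(\tau/2)\quad(s\leq\tau/4)\:,\qquad
  t^{-1/2}m(t/2)\quad(\tau/4<s<2\tau)\:,\qquad
  \tau^{-1/2}m(t/2)\quad(s\geq2\tau)\:.
\]
Integration over these three ranges gives
\begin{equation}\label{eq:three}
  \|b\Psi_\tau\|_\kappa\leq c\sqrt\kappa\,m(\tau/2)+\frac c\tau\int_0^\tau\frac{m(t/2)}{\sqrt t}\,\D t+\frac{c}{\sqrt\tau}\int_\tau^\infty\frac{m(t/2)}{t}\,\D t\:.
\end{equation}

Insert this in \eqref{eq:Poincare}, together with $\|H^{1/2}\Psi_\tau\|\leq\tau^{-1/2}m(\tau/2)$. For a fixed small $\kappa$ and large $\tau$, we find that $m(\tau)$ is at most $m(\tau/2)/4$ plus a constant times the two integral terms. These terms are $O(\tau^{-3/4})$, so iteration gives $m(\tau)=O(\tau^{-3/4})$. They are then $O(1/\tau)$, so that
\[
  m(\tau)\leq c/(1+\tau)\:.
\]
In particular $\widehat C$ is well defined.

With this bound, the first and third ranges contribute at most $c\sqrt\kappa/\tau$ and $c\tau^{-3/2}$ to \eqref{eq:three}. In the middle range, at fixed $t$ and as $\tau\to\infty$,
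\[
  \Phi_\alpha(\tau-t)\to PY_\alpha e^{-tH}X\Omega\:,\qquad\Phi_\alpha(\tau+t)\to PXe^{-tH}Y_\alpha\Omega\:,
\]
and $\tau\|\sqrt k\,(e^{-ks}-e^{-k\tau})\|_2\to0$. The function $ct^{-1/2}(1+t)^{-1}$ is an integrable majorant. Therefore
\begin{equation}\label{eq:one}
  \limsup_{\tau\to\infty}\ \tau\,\big\|b\Psi_\tau-\sqrt k\,e^{-k\tau}\xi\big\|_\kappa\leq c\sqrt\kappa\:.
\end{equation}

The norm of $g_\tau=2\tau\sqrt k\,e^{-k\tau}$ in $L^2(0,\kappa)$ tends to one. Using \eqref{eq:Poincare} again and letting $\kappa\to0$ last, we obtain $\limsup2\tau\|\Psi_\tau\|\leq\|\xi\|$.

For the opposite bound, test $\Psi_\tau$ against $\Xi=\sum_\alpha b_\alpha^\dagger(g_\tau)\xi_\alpha$. The $\xi_\alpha$ lie in $\ker H$, so $\|b_\beta(g_\tau)\xi_\alpha\|\leq c\int g_\tau\,\D k\to0$ by Lemma~\ref{lem:ground}. The commutation relations then give $\|\Xi\|\to\|\xi\|$. By \eqref{eq:one}, $\liminf2\tau|\mean{\Xi,\Psi_\tau}|\geq\|\xi\|^2-c\sqrt\kappa$. Hence $2\tau\|\Psi_\tau\|\to\|\xi\|$, which is \eqref{eq:Shiba}.
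\end{proof}

Consider now a zero temperature state, with its density matrix $\varrho$, and put $\Sigma=\sum_\alpha\Tr\{\varrho\,(\widehat Cv)_\alpha^2\}$. By \eqref{eq:mixture}, \eqref{eq:Shiba} and the continuity theorem for Laplace transforms, the measures $\lambda^{-2}\mu_v(\lambda\,\cdot)$ converge vaguely to $\Sigma\,\nu\,\D\nu$ as $\lambda\to0$. Moreover $\mu_v([0,\nu])\leq c\nu^2$, which controls both ends of the integral below. For $\omega=\lambda w$, uniformly for $w$ in compact subsets of the upper half plane,
\[
  \frac{\chi_v(\omega)-\chi_v(0)}{\lambda}=\int\frac{2w^2}{\nu(\nu^2-w^2)}\,\frac{\mu_v(\lambda\,\D\nu)}{\lambda^2}\longrightarrow\Sigma\int_0^\infty\frac{2w^2\,\D\nu}{\nu^2-w^2}=\I\pi w\,\Sigma\:.
\]
At every regular point we have thus obtained
\begin{equation}\label{eq:response}
  \chi_v(\omega)=\Tr\{\varrho\,v\cdot\widehat Cv\}+\I\pi\omega\sum_\alpha\Tr\{\varrho\,(\widehat Cv)_\alpha^2\}+o(\omega)\:.
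\end{equation}

\section{Thermodynamic identity}

If the ground state is degenerate, the entries of $\widehat C$ are matrices. We show that outside exceptional voltages they are scalars, given by the curvature of $E$. For integers $K$ and $n_0$, let $\mathcal{G}_{K,n_0}$ be the set of regular points with constant $K$ and $\dim\ker H=n_0$.

\begin{proposition}\label{prop:scalar}
Let $V$ and $V_j=V+t_jv_j$ belong to $\mathcal{G}_{K,n_0}$, with $0<t_j\to0$ and $v_j\to v$. Then, along a subsequence, $v\cdot\widehat Cv=2\lim_j\big[r(t_jv_j)/t_j^2\big]\,P$.
\end{proposition}

\begin{proof}
For $u\in\mathcal{U}$, Lemma~\ref{lem:gauge} gives
\begin{equation}\label{eq:family}
  0\leq H(V+v,qe^{-k}+u)-E(V+v)=H+J(v,u)+\|u\|_2^2+r(v)\:,
\end{equation}
where $J(v,u)=-v\cdot Y+\int u\cdot(\rho_k+\rho_k^\dagger+2qe^{-k})\,\D k$. This is linear in $(v,u)$, and by \eqref{eq:UV} it is a bounded form on the form domain of $H$. Choose $K'$ with $r(v)\leq K'|v|^2$, and put $\mathcal{E}(v,u)=\|u\|_2^2+K'|v|^2$. Then $H+tJ+t^2\mathcal{E}\geq0$ for all real $t$.

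Test this on $\Omega+t\varphi$, with $\Omega\in\ker H$ a unit vector. The first order gives $\mean{\Omega,J\Omega}=0$, and the second gives $|\mean{\varphi,J\Omega}|^2\leq\mathcal{E}\,\|H^{1/2}\varphi\|^2$. So there is a unique $\zeta(v,u)\perp\ker H$, linear in $(v,u)$, with
\[
  \mean{\varphi,J(v,u)\Omega}=\mean{H^{1/2}\varphi,\zeta(v,u)}\:,\qquad\|\zeta(v,u)\|^2\leq\mathcal{E}(v,u)\:.
\]
Note that $\|\zeta(v,0)\|^2=\frac12\mean{\Omega,v\cdot\widehat Cv\,\Omega}$.

Let $(v_j,u_j)\to(v,u)$ within a finite dimensional space. Suppose that the operator \eqref{eq:family} at $(t_jv_j,t_ju_j)$ has a unit null vector $\Omega_j$. Comparison with $H+2t_jJ(v_j,u_j)+4t_j^2\mathcal{E}(v_j,u_j)\geq0$ gives
\begin{equation}\label{eq:near}
  \|H^{1/2}\Omega_j\|^2\leq4t_j^2\,\mathcal{E}(v_j,u_j)\:.
\end{equation}
Suppose also that $\Omega_j\to\Omega$. By \eqref{eq:near} the convergence holds in form norm. The eigenvalue equation, divided by $t_j$, shows that the bounded sequence $H^{1/2}\Omega_j/t_j$ converges weakly to $-\zeta(v,u)$. The same equation, tested on $\Omega$ and divided by $t_j^2$, then gives
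\begin{equation}\label{eq:second}
  \|\zeta(v,u)\|^2=\|u\|_2^2+\lim_jr(t_jv_j)/t_j^2\:.
\end{equation}

We use this twice. First take $v_j=0$ and $u_j=u\in C_c^\infty(0,\infty)$. By \eqref{eq:gauge} we may choose $\Omega_j=e^{-\I t_j\rho(f)}\Omega$. So the non-negative quadratic form $\mathcal{E}-\|\zeta\|^2$ vanishes at $(0,u)$, and by density it does so for every $u\in\mathcal{U}$. A non-negative form is unchanged by the addition of a null vector, whence
\begin{equation}\label{eq:orth}
  \|\zeta(v,u)\|^2=\|u\|_2^2+\tfrac12\mean{\Omega,v\cdot\widehat Cv\,\Omega}\:.
\end{equation}

Next take the $v_j$ of the statement and $t_ju_j=(q(V_j)-q)e^{-k}$. Convexity and $0\leq r\leq K'|v|^2$ give $q(V_j)-q=\nabla r(t_jv_j)=O(t_j)$, so $u_j$ converges along a subsequence. By Lemma~\ref{lem:ground} at $V_j$, the null space has dimension $n_0$. The operators $b_k$ at $V_j$ and at $V$ differ by the number $(q(V_j)-q)(1-e^{-k})/\sqrt k$, so unit null vectors satisfy $\|b\Omega_j\|_\kappa\leq c\sqrt\kappa$ uniformly in $j$. Then \eqref{eq:Poincare} and \eqref{eq:near} give $(1-P)\Omega_j\to0$.

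Along a further subsequence, orthonormal bases of these null spaces therefore converge to an orthonormal basis of $\ker H$. Every unit vector $\Omega\in\ker H$ is thus a limit of vectors $\Omega_j$. Comparing \eqref{eq:second} with \eqref{eq:orth} ends the proof.
\end{proof}

\section{Friedel sum rule}\label{sec:Friedel}

Let $V$ be regular and let $\Omega\in\mathcal{H}$ be a unit ground state. We now let $H$ act on the whole Fock space, where it is non-negative by Lemma~\ref{lem:gauge}. We fix a channel and drop its index.

Put $\theta=2q\arctan x$ and $\tilde\psi^\dagger(f)=\psi^\dagger(e^{-\I\theta}f)$. Without the contact, this field is simply translated in time. Duhamel's formula and the limit $\ell\to0$ give
\begin{equation}\label{eq:motion}
  e^{\I tH}\tilde\psi^\dagger(f)e^{-\I tH}=\tilde\psi^\dagger(f(\cdot+t))+\I\int_0^tf(t-s)\,d^\dagger(s)\,\D s\:,
\end{equation}
first for Schwartz $f$ and then for all $f\in L^2$.

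\begin{proof}[Proof of Theorem~\ref{th:Friedel} at regular points]
Lemma~\ref{lem:ground} provides the ground states. Let $f$ be supported in $x>0$ and $g$ in $x<0$, and put
\[
  G(t)=\mean{\{e^{\I tH}\tilde\psi(f)e^{-\I tH},\tilde\psi^\dagger(g)\}}\:.
\]
Applied to $g(\cdot-s)$ at time $s$, \eqref{eq:motion} gives $\{d(s),\tilde\psi^\dagger(g)\}=-\I\int_0^sg(-s')\{d(s),d^\dagger(s')\}\D s'$. Applying it next to $f$, we find $G(t)=0$ for $t\leq0$ and, for $t>0$,
\[
  G(t)=\int_0^t\D s\,\overline{f(t-s)}\,\Big[g(-s)-\int_0^s\mean{\{d(s-s'),d^\dagger\}}\,g(-s')\,\D s'\Big]\:.
\]
Since $|G(t)|\leq\|f\|_2\|g\|_2$, the convolution operator in brackets is a contraction of $L^2(0,\infty)$. Its symbol is \eqref{eq:S}, so $|\mathcal{S}|\leq1$ in the upper half plane.

Choose $f(x)=g(-x)=\sqrt{2\lambda}\,e^{-\lambda x}$ for $x>0$. Then $\int e^{\I\omega t}G(t)\,\D t=2\lambda\mathcal{S}(\omega)/(\lambda-\I\omega)^2$. In the anticommutator, the term $\mean{\tilde\psi(f)e^{-\I tH}\tilde\psi^\dagger(g)}$ has frequencies $\omega\geq0$ and the other term has frequencies $\omega\leq0$. There is no atom at zero: for $t>0$, $e^{\I tH}\tilde\psi^\dagger(g)\Omega=\tilde\psi^\dagger(g(\cdot+t))\Omega$, whose time average tends to zero. Rotating the contour, we get
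\[
  \mean{\tilde\psi(f)\tilde\psi^\dagger(g)}=\frac1\pi\int_0^\infty\frac{\lambda\,\mathcal{S}(\omega)\,\D\omega}{(\lambda-\I\omega)^2}=\frac\I\pi\int_0^\infty\frac{\mathcal{S}(\I\lambda y)\,\D y}{(1+y)^2}\:.
\]

As $\lambda\to0$, $f$ and $g$ tend weakly to zero, so the corresponding particle and hole annihilators tend strongly to zero. Because $\Omega$ is a vector of the Fock space, the left hand side approaches its value in the Fermi sea,
\[
  \frac{\I}{2\pi}\iint\frac{e^{\I\theta(x)-\I\theta(x')}f(x)g(x')}{x-x'}\,\D x\,\D x'\longrightarrow\frac\I\pi\,e^{2\I\pi q}\:.
\]
By Montel's theorem the functions $\omega\mapsto\mathcal{S}(\lambda\omega)$ form a normal family. Any limit has modulus at most one and average $e^{2\I\pi q}$ for the probability measure $\D y/(1+y)^2$ on the imaginary axis. It is therefore the constant $e^{2\I\pi q}$.
\end{proof}

\begin{lemma}\label{lem:pos}
At a regular point, $v\cdot\widehat Cv$ is positive definite on $\ker H\cap\mathcal{H}$ for every $v\neq0$.
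\end{lemma}

\begin{proof}
Otherwise some unit ground state $\Omega$ is an eigenvector of $v\cdot Q$. In a channel with $v_\alpha\neq0$, this gives $\mean{d^\dagger\tilde\psi(f)}=0$ for all $f$. Take $f=e^{-x}$ for $x>0$ and $f=0$ elsewhere. By \eqref{eq:motion},
\[
  \mean{d\Omega,e^{\I tH}\tilde\psi(f)\Omega}=-\I\int_0^tf(t-s)\mean{d^\dagger d(s)}\,\D s\:.
\]
The left hand side is the boundary value of a bounded analytic function in a half plane, and the right hand side vanishes for $t<0$. Both therefore vanish identically, and $\mean{d^\dagger d}=0$. The opposite order gives $\mean{dd^\dagger}=0$. This contradicts $\gamma_\alpha>0$.
\end{proof}

\begin{proof}[End of the proof of Theorems~\ref{th:one}--\ref{th:Friedel}]
Let $N=1$, and suppose that the charge does not jump at $V$. By Proposition~\ref{prop:finite}, $V$ is regular, so $r(v)=O(v^2)$. By \eqref{eq:response} and Lemma~\ref{lem:pos}, the expansion \eqref{eq:Z} holds with
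\[
  C_\mu=\Tr\varrho\,\widehat C>0\:,\qquad R_q=\pi\,\frac{\Tr\varrho\,\widehat C^2}{(\Tr\varrho\,\widehat C)^2}\geq\pi\:.
\]
Equality holds when $\varrho$ projects on an eigenvector of $\widehat C$. This proves Theorem~\ref{th:one}(a).

The jumps and the isolated points of the countably many sets $\mathcal{G}_{K,n_0}$ form a countable set. Outside it, Proposition~\ref{prop:scalar} with $v=1$ or $v=-1$ shows that $\widehat C$ is a scalar, equal to $-E''(V)$ if that exists. This proves Theorem~\ref{th:one}(b).

For general $N$, almost every $V$ is a point of twice differentiability of $E$. By Lebesgue's density theorem, almost every such $V$ is also a point of outer density one of a set $\mathcal{G}_{K,n_0}$ containing it. It is then approached within this set from every direction $v$. Proposition~\ref{prop:scalar} gives $v\cdot\widehat Cv=(v\cdot Cv)P$ for all $v$, so $\widehat C_{\alpha\beta}=C_{\alpha\beta}P$. Equation~\eqref{eq:response} and Lemma~\ref{lem:pos} now prove Theorem~\ref{th:many}.

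All the points considered in these two theorems are regular, so Theorem~\ref{th:Friedel} holds at each of them.
\end{proof}

\section{Conclusion}

We have shown that a finite cavity attached to a single wide band channel has, at zero temperature, the charge relaxation resistance $h/(2e^2)$ at all but countably many gate voltages, whatever its charge conserving interactions. The proof explains the different value found for an infinite cavity \cite{MLH}: there Lemma~\ref{lem:cluster} fails, and the cavity can absorb arbitrarily small energies without emitting a wave into the lead.

Our low frequency limit is non-tangential. On the real axis we obtain the dissipation only in the integrated form $\mu_1([0,\omega])\sim C_\mu^2\omega^2/2$. We also do not know whether the exceptional set of Theorem~\ref{th:one} is always finite.

The main open case is an interacting cavity which mixes $N\geq2$ channels, as the chaotic cavities of \cite{GT} do. Gauge invariance then controls only the total charge mode, and multichannel Kondo points show that Fermi liquid behaviour can fail. It would be interesting to know whether \eqref{eq:BTP} still holds for almost every such cavity.

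\end{document}
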